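\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand\tr{\operatorname{tr}}
\newcommand\E{\mathbb E}
\newcommand\R{\mathcal R}
\newcommand\hT{\hat\Theta}
\def\t{{\mathrm{\scriptscriptstyle T}}}

\title{Stein's Effect on an Estimated Response Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several multivariate regression methods estimate a graph from the responses and then shrink the coefficients along it. We ask two questions: (a) which graph estimators give an improvement on separate least squares for every coefficient matrix; (b) is the graphical Lasso among them? We insert a convex penalized likelihood estimate of the response precision matrix into the Efron--Morris rule. For positively homogeneous penalties, which include all convex conic models, the rule keeps its full minimax range if and only if the penalty does not increase when white noise is added to the covariance matrix. Otherwise the range shrinks by a factor that we identify. For the graphical Lasso this factor has the order of the number of responses. When constrained to be a signed Laplacian, however, the graphical Lasso passes the test for every tuning parameter. This gives finite-sample domination of least squares with a graph selected from the same data, and near-minimaxity when the responses are far more numerous than the observations.
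\end{abstract}

\noindent{\bf Keywords:} Efron--Morris estimator, Graphical Lasso, Minimaxity, Multivariate regression, Signed Laplacian.

\section{Introduction}
Regressions with many related responses arise in genetics and finance, and a graph is a convenient way to say which responses should borrow strength from each other. The graph is seldom known. \citet{mb} estimate it from the marginal distribution of the responses. So does the Interaction Pursuit Biconvex Optimization (IPBO) of \citet{yxy}, which runs the graphical Lasso \citep{yl,fht} on the responses and turns the result into a signed Laplacian penalty. That paper asks when a multivariate fit should be preferred to separate univariate fits. Its error bound is comparable to that of the Lasso, so the bound does not show a gain from the graph.

Decision theory has an answer when no graph is involved. \citet{em72} shrink the least squares estimate by an inverse sample covariance matrix and obtain a smaller risk for every parameter value. \citet{em76} relate this problem to precision matrix estimation; see also \citet{bf}. Later work gives singular value shrinkage priors \citep{mk}, results under matrix loss \citep{ms}, and ridge-type and nonlinear shrinkage rules \citep{yk,cx}. These rules are rotation equivariant and select no graph. \citet{george} obtains minimaxity by mixing over prespecified targets. In a separate literature, precision matrices are fitted under sign or Laplacian constraints \citep{sh,epo,luz}, with the covariance structure as the object of interest.

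We know of no result that says whether Stein's effect survives when the precision matrix is fitted by a graphical method. There is reason for doubt. The edges are selected from the noise that we want to remove, and a small error in the covariance matrix can be amplified by its inverse.

This paper settles the question for convex penalized likelihood. The marginal covariance of the responses is the sum of a signal part and a noise part, and the criterion is whether the penalty respects this operation. Sparsity of the precision matrix is destroyed by adding noise, whereas the signed Laplacian form is preserved. Accordingly, the graphical Lasso loses most of the minimax range, and its restriction to signed Laplacians loses none of it. Neither the coefficients nor the true precision matrix is assumed to be sparse.

Section 2 defines the estimators and Section 3 states the results. Section 4 works out four examples, and Section 5 concludes. The proofs are in the Supplementary Material at the end.

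\section{Methods}
Consider the model
\[ Y=XB+E, \]
where $X\in\mathbb R^{n\times p}$ is fixed, or conditioned on, and has rank $r$. The rows of $E\in\mathbb R^{n\times q}$ are independent $\mathcal N_q(0,\Lambda)$, and $\Lambda=I$ unless stated otherwise. We allow $p>n$ and use the prediction risk $\R(\hat B)=\E\|X(\hat B-B)\|_F^2$. The separate least squares fits $\tilde B=X^+Y$ are minimax, with constant risk $r\tr\Lambda$. Hence an estimator is minimax exactly when it is never worse than $\tilde B$.

Let the columns of $U$ be an orthonormal basis of the range of $X$, and write
\[ Z=U^\t Y=M+\Xi,\qquad M=U^\t XB,\qquad \Xi=U^\t E . \]
The matrix $M\in\mathbb R^{r\times q}$ is arbitrary. The graph is estimated from $S=Z^\t Z+Q$, where either $Q=0$ or $Q=Y^\t Y-Z^\t Z$. The second choice gives $S=Y^\t Y$, as in IPBO, and the two agree when $r=n$. In both cases $Q\succeq0$ is independent of $Z$, and its law does not depend on $B$. The results hold for both choices unless one is specified.

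\subsection{General penalty}
For a penalty $\rho$ with values in $[0,\infty]$ and for $\lambda>0$, define
\begin{align}
\hT&=\arg\min_{\Theta\succ0}\ \{\tr(S\Theta)-\log\det\Theta+\lambda\rho(\Theta)\},\label{mle}\\
\hat B_c&=\tilde B(I-c\hT),\qquad c>0.\label{plug}
\end{align}
To motivate \eqref{plug}, suppose that the rows of $M$ were drawn from $\mathcal N_q(0,G)$. The Bayes rule would be $Z(I-\Theta)$, where $\Theta=(I+G)^{-1}$ is the marginal precision matrix. When $Q=0$, this matrix is estimated by $r\hT$.

With $\rho=0$ and $Q=0$, \eqref{plug} is the Efron--Morris estimator. For $r\ge q+2$ it is minimax exactly when $c\le2(r-q-1)$. The choice $\rho(\Theta)=\|\Theta\|_1=\sum_{k,k'}|\theta_{kk'}|$ gives the graphical Lasso. A constraint is represented by its indicator, which is zero on the feasible set and infinite elsewhere.

\subsection{Signed Laplacian constraint}
Put $d_k=\sum_{k'\ne k}|\theta_{kk'}|$. For $b\in(0,\infty]$, let
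\[ \mathcal D_b=\{\Theta=\Theta^\t:\ d_k\le\theta_{kk}\le b\ \text{ for all }k\}. \]
These matrices are signed Laplacians with loops, since
\[ \tr(B\Theta B^\t)=\sum_{k<k'}|\theta_{kk'}|\,\|B_{\cdot k}+\operatorname{sign}(\theta_{kk'})B_{\cdot k'}\|^2+\sum_k(\theta_{kk}-d_k)\|B_{\cdot k}\|^2 . \]
This differs from IPBO in two ways. IPBO estimates $\Theta$ without constraint and converts it to a Laplacian afterwards. It also uses $\hat\theta_{kk'}$ as the edge weight, which puts a minus sign inside the squares. Here the edge weight is $-\hat\theta_{kk'}$, which has the sign of the partial correlation.

\subsection{Computational Algorithm and Solution}
\noindent Step 1: For $\lambda\ge0$, solve the convex problem
\begin{equation}\label{lap}
\hT=\arg\min_{\Theta\in\mathcal D_b,\ \Theta\succ0}\{\tr(S\Theta)-\log\det\Theta+\lambda\|\Theta\|_1\}.
\end{equation}
Step 2: Return either $\hat B_c$ or the penalized version $\hat B^{\rm pen}_c=\tilde B(I+c\hT)^{-1}$.

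\medskip
The penalized version minimizes $\|Y-XB\|_F^2+c\tr(XB\hT B^\t X^\t)$. When $X^\t X=nI$, this is the second stage of IPBO with response Laplacian $\hT$ and no other penalty on $B$. If $b<\infty$, problem \eqref{lap} has a solution even when $S$ is singular.

\section{Theoretical Result}
The letters $K,K',K''$ denote positive absolute constants, which may change from line to line.

\begin{condition}\label{c1}
The penalty $\rho$ is a lower semicontinuous convex function from the symmetric matrices to $[0,\infty]$. It vanishes at zero and is finite at some positive definite matrix.
\end{condition}

\begin{condition}\label{c2}
Noise monotonicity: for all $\Sigma\succ0$ and $t>0$,
\[ \rho\big((\Sigma+tI)^{-1}\big)\le\rho(\Sigma^{-1}). \]
\end{condition}

\begin{remark}
For a constraint, Condition \ref{c2} says that the Gaussian model is closed under the addition of independent white noise. It concerns only the penalty. The true covariance matrix need not belong to the model.
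\end{remark}

Regard \eqref{mle} as a function of $S$ and $\lambda$, and define
\[ \kappa(\rho)=\sup_{S\succ0,\ \lambda>0}\frac{\tr(\hT S\hT)}{\tr\hT}. \]
The numerator controls the squared length of the shrinkage step, and the denominator controls its benefit.

\begin{theorem}\label{t1}
Under Condition \ref{c1}, $1\le\kappa(\rho)\le q$. Moreover, $\kappa(\rho)=1$ if and only if Condition \ref{c2} holds.
\end{theorem}

\begin{theorem}\label{t2}
Suppose that Condition \ref{c1} holds and $r\ge q+2$. Write $\kappa=\kappa(\rho)$.
\begin{itemize}
\item[(i)] For all $B$ and all $\lambda,c>0$,
\[ \R(\hat B_c)\le r\tr\Lambda-c\,\{2(r-q)-(c+2)\kappa\}\,\E\tr\hT . \]
If $r\ge2q$, this holds for every $\Lambda\succeq I$, and not only for $\Lambda=I$.
\item[(ii)] Let $\rho$ be positively homogeneous. Let $c^*$ be the largest $c\ge0$ such that $\hat B_c$ is minimax for every $\lambda>0$. Then
\[ \frac{2(r-q)}{\kappa}-2\ \le\ c^*\ \le\ \frac{2r}{\kappa}. \]
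In particular, $c^*\ge2(r-q-1)$ for all $r\ge q+2$ if and only if Condition \ref{c2} holds.
\item[(iii)] If $\rho$ is the indicator of a cone with nonempty interior and Condition \ref{c2} holds, then $c^*=2(r-q-1)$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\kappa=1$, the bound in (i) is the Efron--Morris risk formula with $S^{-1}$ replaced by $\hT$. It contains no extra term for selecting the graph. When $r\ge2q$, a lower bound on the smallest eigenvalue of $\Lambda$ is all that one needs to know about the noise. This supports the proposal of \citet{yxy} to avoid estimating the noise graph.
\end{remark}

The next two theorems compare the graphical Lasso with and without the Laplacian constraint.

\begin{theorem}\label{t3}
The sum of $\lambda\|\cdot\|_1$ and the indicator of $\mathcal D_b$ satisfies Conditions \ref{c1} and \ref{c2} for all $\lambda\ge0$ and $b\in(0,\infty]$. With $\hT$ from \eqref{lap}, the following hold for every $B$.
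\begin{itemize}
\item[(i)] If $r\ge q+2$, then
\[ \R(\hat B_c)\le rq-c\{2(r-q-1)-c\}\,\E\tr\hT. \]
\item[(ii)] If $r\ge q+2$ and $2bc\le1$, then
\[ \R(\hat B^{\rm pen}_c)\le rq-c\,(r-2q-2-c)\,\E\tr\hT. \]
\item[(iii)] If $\log(2q)\le r$, $b=1/r$ and $c=r$, then for every $\epsilon\in(0,1]$,
\[ \R(\hat B_c)\le rq-(1-\epsilon)\,r^2\,\E\tr\hT+\frac{Kq\log(2q)}{\epsilon}. \]
In this part $\lambda$ may depend on the data in any measurable way.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t4}
For the unconstrained graphical Lasso, $\kappa(\|\cdot\|_1)\ge K'q$. Moreover, let $Q=0$ and $\lambda=r\ell$, where
\[ K\sqrt{\log q/r}\le\ell\le K'' \quad\text{and}\quad q\ell^2\ge2 . \]
Then there is a coefficient matrix $B$ of rank one such that, for every $c>0$,
\[ \R(\hat B_c)/(rq)\ \ge\ K'(c/r)^2\,q\ell^2-1 . \]
\end{theorem}

\begin{remark}
Take $c=r$ and the usual tuning $\ell=K\sqrt{\log q/r}$, with $\log q=o(r)$ and $q\log q\gg r$. The unconstrained rule can be worse than least squares by a factor of order $q\log q/r$. By Theorem \ref{t3}(iii), the constrained rule is never worse by more than a factor $1+K\log(2q)/r$.
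\end{remark}

\begin{remark}
The failure in Theorem \ref{t4} occurs at a hub. Many responses have residuals with a small common component, too weak to create edges among them. The shrinkage step for the hub adds these residuals up and overshoots. \citet{hein} found a related failure of graph recovery under latent-variable structure.
\end{remark}

\section{Examples}
\noindent\textbf{Example 1. Converting to a Laplacian afterwards.}
Consider the two-stage IPBO with $q=2$, $X^\t X=nI$ and only the response Laplacian penalty, whose weight $\gamma>0$ is fixed. Let $B=t(\beta,2\beta)$ with $\beta\ne0$ and $t\to\infty$, and put $\bar S=Y^\t Y/n$. Every entry of $\bar S$ has order $t^2$, while $\det\bar S=O_P(t^2)$. Once $\bar s_{12}$ exceeds the tuning parameter $\lambda_2$, the graphical Lasso gives
\[ |\hat\theta_{12}|=\frac{\bar s_{12}-\lambda_2}{\det\bar S+\lambda_2(\bar s_{11}+\bar s_{22}+2\bar s_{12})}, \]
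which stays away from zero in probability. Under either sign convention the Laplacian is $|\hat\theta_{12}|vv^\t$ with $v=(1,\pm1)^\t$. Hence $\hat Bv=\tilde Bv/(1+2\gamma|\hat\theta_{12}|)$. Since $\|Bv\|$ has order $t$, the risk is unbounded. By contrast, the same second stage dominates least squares in Theorem \ref{t3}(ii) whenever $c<r-2q-2$.

\medskip\noindent\textbf{Example 2. A prespecified graph.}
Let $\rho$ be the indicator of a linear space $L$ that contains a positive definite matrix. The derivative of $(\Theta^{-1}+tI)^{-1}$ at $t=0$ is $-\Theta^2$, so Condition \ref{c2} forces $L$ to be closed under squaring. The converse holds because $(\Theta^{-1}+tI)^{-1}$ is a polynomial in $\Theta$ without constant term. The linear models that keep the full range are therefore the quadratic subspaces of \citet{seely}; see also \citet{jensen}. Among Gaussian graphical models, only disjoint unions of cliques qualify.

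For a star with $m$ leaves, let the hub column of $Z$ be a unit vector $z_0$ and let the others be $az_0+\varepsilon_k$. Here the $\varepsilon_k$ are unit vectors orthogonal to $z_0$ that tend to a common limit. With $S=Z^\t Z$, we get $\tr\hT=1+m+ma^2$ and $\tr(\hT S\hT)\to1+m+m^2a^2$. Letting $a\to\infty$ shows that $\kappa\ge m=q-1$.

\medskip\noindent\textbf{Example 3. Total positivity.}
Let $\rho$ be the indicator of the matrices with nonpositive off-diagonal entries. By the Sherman--Morrison formula, this constraint is preserved by $\Theta\mapsto(\Theta^{-1}+te_ke_k^\t)^{-1}$ for $t\ge0$, a classical fact \citep{johnson}. Thus Condition \ref{c2} holds. Differentiating the objective along this path gives the stronger inequality $(\hT S\hT)_{kk}\le\hat\theta_{kk}$. Lemma \ref{l2} below, with $v=e_k$, then yields for $r\ge q+2$
\[ \E\|X(\hat B_c-B)e_k\|^2\le r-c\{2(r-q-1)-c\}\,\E\hat\theta_{kk}. \]
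For $c<2(r-q-1)$, this estimator improves every response individually.

\medskip\noindent\textbf{Example 4. Unknown pairs.}
In the setting of Theorem \ref{t3}(iii), let $Q=0$ and $v=e_k\pm e_{k'}$ with $k\neq k'$. If $\hat\theta_{kk}$ and $\hat\theta_{k'k'}$ are both below $b$, then $\hT+tvv^\t$ is feasible for small $t>0$. Optimality gives $v^\t\hT^{-1}v\le\|Zv\|^2+4\lambda$. Also $4\le(v^\t\hT v)(v^\t\hT^{-1}v)$ and $v^\t\hT v\le2(\hat\theta_{kk}+\hat\theta_{k'k'})$. In all cases, therefore,
\[ r^2(\hat\theta_{kk}+\hat\theta_{k'k'})\ge\min\{r,\ 2r^2/(\|Zv\|^2+4\lambda)\}. \]
Suppose that the responses form unknown pairs whose coefficients agree up to sign. If $\lambda=o(r)$ and $\log(2q)=o(r)$, the risk is at most $\{1/2+o(1)\}rq$, however large the coefficients are. Averaging within the true pairs has risk $rq/2$. When $r\ge2q+2$ and $\lambda$ is fixed, the same estimator is exactly minimax by Theorem \ref{t3}(i).

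\section{Summary}
For homogeneous convex penalties, a likelihood estimate of the response precision matrix can replace the inverse sample covariance throughout the Efron--Morris range exactly when the penalty is monotone under added noise. The graphical Lasso lacks this property, and the signed Laplacian constraint restores it.

Our exact domination results require $r\ge q+2$; for larger $q$ we prove only the approximate bound of Theorem \ref{t3}(iii). The characterization and Theorem \ref{t4} concern the rule \eqref{plug}, while for the penalized version we give only a sufficient condition. We have not treated an $\ell_1$ penalty on $B$ or a graph on the predictors. Both would be natural extensions.

\section*{Supplementary Material}
Write $W=\hT^{-1}$, $T=\tr\hT$ and $V=\tr(\hT S\hT)$. For $P\succ0$ and symmetric $H$, put $\|H\|_P=\|P^{1/2}HP^{1/2}\|_F$. Under Condition \ref{c1} and $S\succ0$, the objective in \eqref{mle} is strictly convex with compact sublevel sets, so $\hT$ exists and is unique.

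\subsection*{S1. Two lemmas}
\begin{lemma}\label{l1}
Assume Condition \ref{c1} and $S\succ0$.
\begin{itemize}
\item[(a)] We have $\tr(S\hT)\le q$. Consequently $\hT\preceq qS^{-1}$ and $\hT S\hT\preceq q\hT$.
\item[(b)] The map $S\mapsto\hT$ is locally Lipschitz. Along a smooth curve $S(t)$, at every point where the derivative $\dot\Theta$ of $\hT$ exists,
\[ \|\dot\Theta\|_W\le\|\dot S\|_{\hT},\qquad 0\le-\langle\dot S,\dot\Theta\rangle\le\|\dot S\|^2_{\hT}. \]
\end{itemize}
\end{lemma}

\begin{proof}
Convexity and $\rho(0)=0$ give $\rho(t\hT)\le\rho(\hT)$ for $0<t<1$. Hence the derivative of $t\tr(S\hT)-q\log t$ at $t=1$ is nonpositive. This proves the first claim of (a). The others follow because a positive definite matrix is at most its trace times $I$.

For (b), let $\hT'$ and $W'$ correspond to $S'$, and put $H=\hT'-\hT$. Optimality gives $W-S\in\lambda\partial\rho(\hT)$, and likewise for $S'$. By monotonicity of $\partial\rho$,
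\[ \tr(WHW'H)=\langle W-W',H\rangle\le\langle S-S',H\rangle . \]
The left side is at least $\|H\|_F^2/(\|\hT\|_{\rm op}\|\hT'\|_{\rm op})$, so (a) gives the Lipschitz property. Passing to the limit along the curve and using Cauchy--Schwarz, we obtain
\[ \|\dot\Theta\|_W^2\le-\langle\dot S,\dot\Theta\rangle\le\|\dot S\|_{\hT}\|\dot\Theta\|_W . \qedhere \]
\end{proof}

Let $g(Z)=Z\hT$, with $Q$ held fixed. For a unit vector $v\in\mathbb R^q$, define
\[ D(v)=\sum_{i=1}^r\frac{d}{dt}\big\langle e_iv^\t,\,g(Z+te_iv^\t)\big\rangle\Big|_{t=0}. \]

\begin{lemma}\label{l2}
Assume Condition \ref{c1}, $r\ge q+2$ and $\Lambda\succ0$. Almost surely,
\begin{equation}\label{div}
(r-q)\,v^\t\hT v-v^\t\hT S\hT v\ \le\ D(v)\ \le\ r\,v^\t\hT v .
\end{equation}
The variables $T$, $V$, $\|g\|_F^2$ and $|D(v)|$ are bounded by a multiple of $\tr(Z^\t Z)^{-1}$ depending only on $r$ and $q$, and they are integrable. If $\Lambda v=\sigma^2v$, then $\E\langle\Xi v,gv\rangle=\sigma^2\E D(v)$.
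\end{lemma}

\begin{proof}
Let $z_i^\t$ be the $i$th row of $Z$. The other $r-1$ rows have rank $q$ almost surely. Hence $S\succ0$ on the whole line $Z+te_iv^\t$, and $g$ is locally Lipschitz on that line. Its derivative exists at almost every point, and there $\dot S=z_iv^\t+vz_i^\t$. The $i$th term of $D(v)$ equals
\[ v^\t\hT v+z_i^\t\dot\Theta v=v^\t\hT v+\tfrac12\langle\dot S,\dot\Theta\rangle . \]
Moreover,
\begin{equation}\label{sdot}
\tfrac12\|\dot S\|_{\hT}^2=(z_i^\t\hT z_i)(v^\t\hT v)+(z_i^\t\hT v)^2 .
\end{equation}
Since $Z^\t Z\preceq S$, Lemma \ref{l1}(a) bounds the sum of \eqref{sdot} over $i$ by $q\,v^\t\hT v+v^\t\hT S\hT v$. Lemma \ref{l1}(b) now gives \eqref{div}.

By Lemma \ref{l1}(a), $\|g\|_F^2\le V\le qT$ and $T\le q\tr(Z^\t Z)^{-1}$. Each term of $D(v)$ is at most $(2q+1)T$ in absolute value. Each diagonal entry of $(Z^\t Z)^{-1}$ is the inverse squared distance from one column to the span of the others. Given the other columns, that squared distance is a scaled noncentral chi-square variable with $r-q+1\ge3$ degrees of freedom. Its inverse has expectation bounded uniformly in the noncentrality, which proves integrability. The last assertion is the integration by parts of \citet{stein}, applied to each coordinate of $\Xi v$ conditionally on $Q$ and the remaining independent coordinates of $\Xi$.
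\end{proof}

\subsection*{S2. Proof of Theorem \ref{t1}}
Lemma \ref{l1}(a) gives $\kappa\le q$. Let
\[ \delta(\Theta,S)=\tr(S\Theta)-\log\det(S\Theta)-q . \]
This is nonnegative, and for fixed $S$ it tends to zero only if $\Theta\to S^{-1}$. Choose $S$ with $\rho(S^{-1})<\infty$. Then $\delta(\hT,S)\le\lambda\rho(S^{-1})$, so $\hT\to S^{-1}$ and $V/T\to1$ as $\lambda\to0$. Hence $\kappa\ge1$.

Suppose that Condition \ref{c2} holds, and let $\Theta_t=(W+tI)^{-1}$. The penalty at $\Theta_t$ is at most its value at $t=0$. The remaining part of the objective must therefore have a nonnegative derivative at $t=0$. That derivative is $T-V$, so
\begin{equation}\label{VT}
V\le T .
\end{equation}
This argument applies whenever the minimizer exists, even if $S$ is singular.

Conversely, suppose that $\kappa=1$. Cauchy--Schwarz gives $T^2\le V\tr S^{-1}$, and hence $T\le\tr S^{-1}$ for all $S\succ0$ and $\lambda>0$. Define
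\[ \Phi_\lambda(S)=\min_\Theta\{\delta(\Theta,S)+\lambda\rho(\Theta)\}. \]
The minimizer is $\hT$, which is continuous in $S$, so $\nabla\Phi_\lambda(S)=\hT-S^{-1}$. This gradient has nonpositive trace. Therefore
\[ \Phi_\lambda(\Sigma+tI)\le\Phi_\lambda(\Sigma)\le\lambda\rho(\Sigma^{-1}). \]
Assume $\rho(\Sigma^{-1})<\infty$, since otherwise there is nothing to prove. The minimizer $\Theta_\lambda$ at $\Sigma+tI$ then satisfies $\rho(\Theta_\lambda)\le\rho(\Sigma^{-1})$, and it converges to $(\Sigma+tI)^{-1}$ as $\lambda\to0$. Lower semicontinuity gives Condition \ref{c2}. \qed

\subsection*{S3. Proof of Theorem \ref{t2}}
(i) The loss of $\hat B_c$ is $\|\Xi-cg\|_F^2$. Let $\Lambda=\sum_j\sigma_j^2v_jv_j^\t$ be a spectral decomposition. By Lemma \ref{l2},
\begin{equation}\label{sure}
\R(\hat B_c)-r\tr\Lambda=\E\Big[c^2\|g\|_F^2-2c\sum_j\sigma_j^2D(v_j)\Big].
\end{equation}
If $\Lambda=I$, then \eqref{div} bounds the sum below by $(r-q)T-V$. If $r\ge2q$, the left side of \eqref{div} is nonnegative by Lemma \ref{l1}(a), so the same bound holds whenever all $\sigma_j\ge1$. Now use $\|g\|_F^2\le V\le\kappa T$.

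(ii) The lower bound follows from (i). For the upper bound, let $c>2r/\kappa$. Choose $S_0\succ0$ and $\lambda_0>0$ whose values $T_0,V_0$ satisfy $cV_0>2rT_0$. Choose $M_0$ with $M_0^\t M_0=S_0$, and set $M=tM_0$ and $\lambda=t^2\lambda_0$. By homogeneity, $t^2\hT$ is the solution of \eqref{mle} for the data $S/t^2$ and the parameter $\lambda_0$.

As $t\to\infty$, we have $Z_t=Z/t\to M_0$ and $S/t^2\to S_0$. By \eqref{sure} and the upper bound in \eqref{div},
\[ t^2\{\R(\hat B_c)-rq\}\ge\E\big[t^2(c^2\|g\|_F^2-2crT)\big]. \]
The integrand converges almost surely to $c^2V_0-2crT_0>0$. Its absolute value is bounded by a fixed multiple of $\tr(Z_t^\t Z_t)^{-1}$.

This last variable is bounded on a small ball of radius $\delta_0$ around $M_0$. Outside the ball, for $t\ge1$, the density of $Z_t$ is at most $t^{rq}e^{-(t^2-1)\delta_0^2/2}$ times the density of $Z_1$. The contribution from outside the ball therefore vanishes in the limit, and the expectation converges. Thus $\hat B_c$ is not minimax for large $t$.

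If Condition \ref{c2} holds, then $\kappa=1$ and $c^*\ge2(r-q-1)$. If it fails, then $\kappa>1$ and $2r/\kappa<2(r-q-1)$ for large $r$.

(iii) Choose $S_0\succ0$ with $S_0^{-1}$ in the interior of the cone, and use the same scaling. When $S/t^2$ is close to $S_0$, we have $\hT=S^{-1}$ and $\dot\Theta=-\hT\dot S\hT$. Then \eqref{sdot} gives
\[ \sum_jD(v_j)=rT-\tr(Z^\t Z\hT)\,T-\|g\|_F^2 . \]
The same domination argument, applied to \eqref{sure}, gives
\[ t^2\{\R(\hat B_c)-rq\}\to c\{c-2(r-q-1)\}\tr S_0^{-1}. \]
Hence $c^*\le2(r-q-1)$, and (ii) gives equality. \qed

\subsection*{S4. Proof of Theorem \ref{t3}}
Condition \ref{c1} is clear. Let $\Theta\in\mathcal D_b$ be positive definite, and put
\[ \Theta_t=(\Theta^{-1}+tI)^{-1}=t^{-1}\{I-(I+t\Theta)^{-1}\}. \]
In every row of $I+t\Theta$, the diagonal entry exceeds the sum of the absolute off-diagonal entries by at least one. Its inverse therefore has absolute row sums at most one \citep{varah}, which makes $\Theta_t$ diagonally dominant. Since $\Theta_t\preceq\Theta$, we have $\Theta_t\in\mathcal D_b$.

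Next, $d\Theta_t/dt=-\Theta_t^2$, so the diagonal entries decrease. For $k\ne k'$, the right derivative of $|\theta_{kk'}|$ along the path is at most
\[ -|\theta_{kk'}|(\theta_{kk}+\theta_{k'k'})+\sum_{j\ne k,k'}|\theta_{kj}||\theta_{jk'}| . \]
The sum over ordered pairs is at most $-2\sum_kd_k\theta_{kk}+\sum_jd_j^2\le0$. Hence $\|\Theta_t\|_1$ is nonincreasing, and Condition \ref{c2} holds.

(i) This follows from Theorems \ref{t1} and \ref{t2}(i).

(ii) Put $A=(I+c\hT)^{-1}$ and $\Psi=\hT A$. The loss is $\|\Xi-cZ\Psi\|_F^2$. Since $\hT\preceq2bI\preceq I/c$, we have $I/2\preceq A\preceq I$. By \eqref{VT},
\[ \tr\Psi\ge T/2,\qquad \|Z\Psi\|_F^2\le V\le T . \]
Along the lines used in Lemma \ref{l2}, $\dot\Psi=A\dot\Theta A$. The matrix $A$ is a contraction that commutes with $\hT$, so Lemma \ref{l1}(b) gives
\[ |\langle\dot S,\dot\Psi\rangle|\le\|A\dot SA\|_{\hT}\,\|\dot\Theta\|_W\le\|\dot S\|_{\hT}^2 . \]
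The proof of Lemma \ref{l2} thus applies to $Z\Psi$. It shows that the divergence of this map is at least
\[ r\tr\Psi-qT-V\ge(r/2-q-1)T. \]
Integration by parts gives the stated bound.

(iii) Let $\mathcal K$ be the convex cone generated by the matrices $M-M\Pi$, where $\Pi$ ranges over the $2^qq!$ signed permutation matrices. Every member of $\mathcal D_b$ is a nonnegative combination of matrices $vv^\t$ with $v=e_k$ or $v=e_k\pm e_{k'}$. Each of these is a positive multiple of $I-\Pi$ for a reflection $\Pi$. Hence $M\hT\in\mathcal K$.

The polar cone is
\[ \mathcal K^\circ=\{H:\langle H,M\rangle\le\langle H,M\Pi\rangle\text{ for all }\Pi\}. \]
For any $H$, if $\Pi_0$ minimizes $\langle H,M\Pi\rangle$, then $H\Pi_0^\t\in\mathcal K^\circ$. So $2^qq!$ isometric copies of $\mathcal K^\circ$ cover the space, and $\mathcal K^\circ$ has Gaussian measure at least $e^{-h}$, where $h=q\log(2q)$. The same symmetry makes optimal-assignment ranks distribution-free \citep{hallin}.

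Let $\omega$ be the distance from $-\Xi$ to $\mathcal K^\circ$. It is a $1$-Lipschitz function of $\Xi$ that vanishes with probability at least $e^{-h}$. Gaussian concentration gives $\E\omega\le\sqrt{2h}$ and then $\E\omega^4\le Kh^2$. By the definition of the polar cone, $-\langle\Xi,H\rangle\le\omega\|H\|_F$ for all $H\in\mathcal K$.

Let $\eta$ be the largest absolute entry of $\Xi^\t\Xi/r-I$. Since $\log(2q)\le r$, Bernstein's inequality and a union bound give $\E\eta^4\le K\{\log(2q)/r\}^2$. Put $\tau=r^2T\le rq$. Each column of $\hT$ has $\ell_1$ norm at most $2\hat\theta_{kk}\le2/r$. Together with \eqref{VT}, this gives
\[ \|Z\hT\|_F^2\le T,\qquad \langle\Xi,\Xi\hT\rangle\ge(1-2\eta)rT,\qquad \|\Xi\hT\|_F^2\le4(1+\eta)T . \]
In particular, $r\|M\hT\|_F\le(3+\eta)\sqrt\tau$. Expanding the loss, we obtain
\begin{align*}
\|\Xi-rZ\hT\|_F^2-\|\Xi\|_F^2
&\le-\tau+4\eta\tau+2(3+\eta)\omega\sqrt\tau\\
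&\le-(1-\epsilon)\tau+\epsilon^{-1}\{8\eta^2rq+2(3+\eta)^2\omega^2\}.
\end{align*}
This holds simultaneously for all $\lambda\ge0$. Take expectations and apply Cauchy--Schwarz to the last term. \qed

\subsection*{S5. Proof of Theorem \ref{t4}}
Index the responses by $0,1,\dots,m$, where $m=q-1$, so that $m\ell^2\ge1$. Put $\bar S=S/r$ and $\bar\Theta=r\hT$. Then $\bar\Theta$ is the graphical Lasso for $\bar S$ with parameter $\ell$. Let $\beta=(1,\sqrt\ell,\dots,\sqrt\ell)^\t$, and suppose that
\begin{equation}\label{event}
\max_{k,k'}\big|(\bar S-I-\beta\beta^\t)_{kk'}\big|\le\ell/10 .
\end{equation}
Below, $\approx$ denotes a ratio $1+O(\sqrt\ell)$, and the upper bound $K''$ on $\ell$ is taken small enough.

For $k\ge1$, set
\[ w=\bar s_{00}+\ell\approx2,\qquad a_k=\frac{\bar s_{0k}-\ell}{w}\approx\frac{\sqrt\ell}2,\qquad \nu_k=\bar s_{kk}+\ell-wa_k^2\approx1 . \]
With $a=(1,a_1,\dots,a_m)^\t$, define $\bar W=waa^\t+\operatorname{diag}(0,\nu_1,\dots,\nu_m)$. Its inverse is the star
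\begin{equation}\label{star}
w^{-1}e_0e_0^\t+\sum_{k=1}^m\nu_k^{-1}(e_k-a_ke_0)(e_k-a_ke_0)^\t .
\end{equation}
The matrix $\bar W-\bar S$ equals $\ell$ on the diagonal, and it equals $-\ell$ at the positions $(0,k)$, where \eqref{star} is negative. For distinct $k,k'\ge1$ we have $\bar w_{kk'}\approx\ell/2$, so
\[ 0.3\,\ell\le\bar s_{kk'}-\bar w_{kk'}\le0.7\,\ell . \]
These are the optimality conditions of the graphical Lasso. Hence $\bar\Theta$ equals \eqref{star}, and $\tr\bar\Theta\le2q$.

Let $x=\bar\Theta e_0$. For $k\ge1$ we have $x_k\approx-\sqrt\ell/2$, so $N=\sum_{k\ge1}|x_k|\approx m\sqrt\ell/2$. Using $m\ell^2\ge1$, we get
\[ 0<x_0\le1+\sqrt\ell N=O(\sqrt\ell)N,\qquad \sum_{k\ge1}x_k^2=O(\ell^2)N^2 . \]
Since $x^\t\bar Wx\ge0$, it follows that
\begin{align*}
\tr(\bar\Theta\bar S\bar\Theta)\ge x^\t(\bar S-\bar W)x
&\ge0.3\,\ell\Big(N^2-\sum_{k\ge1}x_k^2\Big)-\ell\Big(x_0^2+\sum_{k\ge1}x_k^2+2x_0N\Big)\\
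&\ge\ell N^2/4\ \ge\ m^2\ell^2/20 .
\end{align*}
Taking $\bar S=I+\beta\beta^\t$ and $\ell=K''$ proves $\kappa\ge K'q$ for large $q$. The remaining values of $q$ are covered by $\kappa\ge1$ after decreasing $K'$.

For the risk bound, take $M=\sqrt r\,u\beta^\t$ with $u$ a unit vector. It is attained by a matrix $B$ of rank one. With $\zeta=\Xi^\t u\sim\mathcal N_q(0,I)$,
\[ \bar S-I-\beta\beta^\t=(\Xi^\t\Xi/r-I)+(\beta\zeta^\t+\zeta\beta^\t)/\sqrt r . \]
If $\ell\ge K\sqrt{\log q/r}$ with $K$ large, Bernstein's inequality and a union bound show that \eqref{event} has probability at least $1/2$. On that event, $\|Z\hT\|_F^2\ge m^2\ell^2/(20r)$. Finally,
\[ \|\Xi-cZ\hT\|_F^2\ge c^2\|Z\hT\|_F^2/2-\|\Xi\|_F^2, \]
so $\R(\hat B_c)\ge c^2m^2\ell^2/(80r)-rq$. \qed

\end{document}
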